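\documentclass[a4paper,10pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Rr}{{\mathbb{R}}}
\newcommand{\Zz}{{\mathbb{Z}}}
\newcommand{\Tt}{{\mathbb{T}}}
\newcommand{\Sss}{{\mathbb{S}}}
\newcommand{\Gg}{{\mathcal{G}}}
\newcommand{\one}{{\mathbf{1}}}
\newcommand{\ep}{\epsilon}

\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Assumption}

\begin{document}

\title{Entropy penalized mean field games with local congestion:\\
convergence to equilibrium for every discount factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gomes, Mohr and Souza showed that undiscounted discrete mean field games converge exponentially to equilibrium under monotonicity and strict concavity conditions. When the agents discount the future, monotonicity no longer even gives a unique stationary solution, and the available convergence theorems ask for patient agents, reversible dynamics or other quantitative restrictions.

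We remove these restrictions for the entropy penalized model with finitely many states and arbitrary finite transition costs, when the congestion cost of each state is a nondecreasing $C^1$ function of the mass of that state. For every discount factor $\beta\in(0,1]$ the stationary solution is unique. The initial data are forgotten at rate $\tau$ and the terminal data at rate $\beta\tau$, where $\tau$ is the Birkhoff coefficient of the transition costs. These rates do not depend on the congestion, and they are attained in an example.

We also give a monotonicity formula of $L^1$ type which allows the discount factor to depend on the state. With strictly increasing local congestion there may then be several stationary solutions, but every bounded solution converges to one of them. Finally, for the second order system on the torus with quadratic Hamiltonian, arbitrary smooth drift and smooth nondecreasing local coupling, we prove uniqueness of the stationary solution and an exponential turnpike estimate for bounded solutions, at every positive discount rate.
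\end{abstract}

\section{Introduction}

This paper concerns the long time behavior of mean field games \cite{HMC, LL} in which the agents discount the future. Without discounting, Gomes, Mohr and Souza \cite{GMS} proved, for discrete time and finitely many states, that monotonicity of the coupling and strict concavity of the Bellman operator force the solutions of long games to be exponentially close to a stationary solution at the middle time. Results of this kind, usually called turnpike theorems, were later obtained for continuous models, with no discount or with a small one \cite{CLLP, CP, CiP}. With a discount factor $\beta<1$, the Lasry--Lions argument controls the distance between two solutions at time $n$ only after multiplication by $\beta^n$, and this does not give convergence. The obstruction is familiar in growth theory, where convex problems have a turnpike for $\beta$ near $1$ \cite{Sch} and essentially arbitrary dynamics for small $\beta$ \cite{BM}. We show that the main example of \cite{GMS}, the entropy penalized model, converges for every $\beta$ as soon as the congestion is local.

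The model is as follows. There are $d\geq 2$ states, and $\Sss$ denotes the set of probability vectors in $\Rr^d$. We are given $\ep>0$ and transition costs $c_{ij}\in\Rr$. If $V_j$ is the cost of being in state $j$ at the next step, the optimal cost of a move from state $i$ is
\[
\Gg(V)_i=\min_{p\in\Sss}\sum_j p_j\,(c_{ij}+\ep\ln p_j+V_j)=-\ep\ln\sum_j e^{-(c_{ij}+V_j)/\ep},
\]
and the minimum is attained at the $i$-th row of the stochastic matrix
\[
P(V)_{ij}=e^{(\Gg(V)_i-c_{ij}-V_j)/\ep}.
\]
An agent in state $i$ also pays a congestion cost $W_i(\pi_i)$, where $\pi_i$ is the fraction of the population in that state.

\begin{definition}
Let $0<\beta\leq 1$. A sequence of pairs $(\pi^n,V^n)\in\Sss\times\Rr^d$ with $\pi^n>0$, indexed by an interval of $\Zz$, is a {\em solution} if, whenever $n$ and $n+1$ belong to the interval,
\begin{equation}\label{mfg}
V^n_i=W_i(\pi^n_i)+\beta\,\Gg(V^{n+1})_i,\qquad \pi^{n+1}=\pi^nP(V^{n+1}).
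\end{equation}
It is {\em bounded} if $\sup_n|V^n|_\infty<\infty$. In the {\em initial-terminal value problem} the interval is $0\leq n\leq N$, and $\pi^0>0$ and $V^N$ are prescribed.
\end{definition}

\begin{definition}
For $\beta<1$, a pair $(\bar\pi,\bar V)$ is a {\em stationary solution} if the constant sequence $(\bar\pi,\bar V)$ is a solution. For $\beta=1$ we ask instead that $(\bar\pi,\bar V-n\bar\lambda)$ be a solution for some $\bar\lambda\in\Rr$, and we identify vectors $\bar V$ that differ by a constant.
\end{definition}

For $\beta=1$ this is the entropy penalized model of \cite{GMS} with a local coupling. The other common way of discounting, $U^n=W(\pi^n)+\Gg(\beta U^{n+1})$, takes the form \eqref{mfg} for $V=\beta U$, with $\beta W$ in place of $W$. Written in that way, \eqref{mfg} is the logit model of labor mobility of Artu\c{c}, Chaudhuri and McLaren \cite{ACM}, when the wage in each sector depends on its own employment. We will also consider recursive costs,
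\begin{equation}\label{rec}
V^n_i=F_i\big(\pi^n_i,\Gg(V^{n+1})_i\big),\qquad \pi^{n+1}=\pi^nP(V^{n+1}),
\end{equation}
whose stationary solutions are the constant ones. The basic example is $F_i(s,g)=W_i(s)+\beta_ig$, in which the discount factor depends on the state.

Let $\|v\|=\max_iv_i-\min_iv_i$ denote the oscillation of a vector, and set
\begin{equation}\label{tau}
\Delta=\frac1\ep\max_{i,j,k,l}\,(c_{ij}+c_{kl}-c_{il}-c_{kj}),\qquad \tau=\tanh\frac\Delta4<1.
\end{equation}
Our main result is that, if the $W_i$ are $C^1$ and nondecreasing, then for every $\beta\in(0,1]$ the system \eqref{mfg} has a unique stationary solution, and
\begin{equation}\label{main}
\|\ln\pi^n-\ln\bar\pi\|+\|V^n-\bar V\|\leq C\left(\tau^{n-1}+(\beta\tau)^{N-1-n}\right),\qquad 1\leq n\leq N-1,
\end{equation}
with $C$ independent of $N$, $\pi^0$ and $V^N$. The number $\tau$ is Birkhoff's contraction coefficient for the matrix $e^{-c_{ij}/\ep}$. Thus the classical bound for agents who do not interact survives any amount of local congestion and of impatience. No symmetry of $c$ is needed.

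The closest results for an arbitrary discount rely on reversibility. H\"ofer \cite{Ho} uses a Lyapunov functional to show, for potential games on the torus with Hamiltonian $|p|^2/2$ and no drift, that all limit points are stationary. Cohen and Priya \cite{CoP} obtain global exponential convergence for entropy penalized finite state control problems in continuous time, assuming symmetric reference rates and a convexity condition. Both works allow nonlocal couplings, which we do not. To our knowledge, for general local couplings and nonreversible dynamics, neither convergence nor uniqueness of the stationary solution was known for all discount factors.

Our proofs use order instead of convexity. After a Hopf--Cole transformation the forward and backward equations preserve order, a fact used by Gu\'eant \cite{Gu} to construct solutions of undiscounted quadratic games by monotone iteration. We combine it with conservation of mass, in the spirit of Crandall and Tartar \cite{CT}. The resulting non-crossing arguments are modeled on those of Aubry and Le Daeron \cite{AL} and Matano \cite{Ma}. The matrix recursion behind \eqref{main} resembles the one used by Bolthausen and Goldsheid \cite{BG} for random walks on a strip, and the use of Birkhoff's coefficient for matrix scaling goes back to Franklin and Lorenz \cite{FL}.

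The assumptions are collected in \S\ref{mh}. In \S\ref{itvp} we prove the monotonicity formula, proposition \ref{mono}, and use it to solve the initial-terminal value problem uniquely, theorem \ref{teoA}. In \S\ref{statsol} we construct stationary solutions, and show by examples that their uniqueness requires both a local coupling and a common discount factor. Recursive costs are treated in \S\ref{recsec}: under assumption \ref{hp2}, every bounded solution converges to some stationary solution, theorem \ref{teoB}. The estimate \eqref{main} is proved in \S\ref{cvte}, theorems \ref{teoC} and \ref{teoD}. In \S\ref{pde} we obtain its counterpart for bounded solutions of the quadratic second order system with drift, theorem \ref{teoE}, with a rate that is not explicit.

\section{Main Assumptions}
\label{mh}

The costs $c_{ij}$ are arbitrary real numbers throughout. Inequalities between vectors, and functions of vectors, are understood componentwise, and $\one=(1,\dots,1)$.

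The first assumption concerns \eqref{mfg}. It is the only one needed for exponential convergence in \S\ref{cvte}.

\begin{hypothesis}\label{hp1}
We have $0<\beta\leq1$, and each $W_i:(0,1]\to\Rr$ is $C^1$ and nondecreasing.
\end{hypothesis}

Nothing is required near $s=0$, so $\ln s$ and $-s^{-\alpha}$, $\alpha>0$, are allowed. Under this assumption we write $F_i(s,g)=W_i(s)+\beta g$, so that \eqref{mfg} is a case of \eqref{rec}, and we define
\begin{equation}\label{const}
\begin{gathered}
\Gamma=\frac{\max c_{ij}-\min c_{ij}}{\ep},\qquad
\delta=\frac1d\exp\Big(-2\Gamma-\frac{\max_iW_i(1)-\min_iW_i(1/d)}{\ep}\Big),\\
\Theta=\frac1\ep\max_i\max_{\delta\leq s\leq1}sW_i'(s).
\end{gathered}
\end{equation}

The second assumption concerns \eqref{rec}, and is the one used in \S\ref{recsec}.

\begin{hypothesis}\label{hp2}
Each $F_i:[0,1]\times\Rr\to\Rr$ is continuous and strictly increasing in its first variable. There is $\beta<1$ such that
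\[
0\leq F_i(s,g)-F_i(s,\tilde g)\leq\beta\,(g-\tilde g)\qquad\text{whenever } g\geq\tilde g.
\]
\end{hypothesis}

Dividing all costs by $\ep$ preserves both assumptions and the constants in \eqref{tau} and \eqref{const}. From now on we therefore take $\ep=1$, and we write $K_{ij}=e^{-c_{ij}}$.

\section{The initial-terminal value problem}
\label{itvp}

In this section we introduce the variables in which the system preserves order, \S\ref{logv}, and prove a-priori bounds and existence, \S\ref{apb}. The monotonicity formula is established in \S\ref{mf}, and uniqueness follows in \S\ref{uniq}.

\subsection{Logarithmic variables}
\label{logv}

Given a solution of \eqref{rec}, set
\[
g^n=\Gg(V^{n+1}),\qquad a^n=\ln\pi^n+V^n,\qquad x^n=\ln\pi^n+g^n.
\]
The equation for $\pi^{n+1}$ and the definition of $\Gg$ become
\begin{equation}\label{hc}
e^{a^{n+1}_j}=\sum_iK_{ij}\,e^{x^n_i},\qquad e^{-g^n_i}=\sum_jK_{ij}\,e^{-V^{n+1}_j}.
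\end{equation}
Given a second solution, marked with tildes, we write
\[
A^n=a^n-\tilde a^n,\quad B^n=g^n-\tilde g^n,\quad X^n=x^n-\tilde x^n,\quad Y^n=V^n-\tilde V^n.
\]
Fix a time and a state, and drop both indices. We have $\ln\pi-\ln\tilde\pi=A-Y=X-B$. Under either assumption, changing one argument of $F_i$ at a time gives $Y=\theta\,(A-Y)+\gamma B$ for some numbers $\theta\geq0$ and $0\leq\gamma\leq\beta$. Therefore
\begin{equation}\label{node}
Y=\frac{\theta A+\gamma B}{1+\theta},\qquad X=\frac{A+(1+\theta-\gamma)B}{1+\theta}.
\end{equation}
All four coefficients are nonnegative. Under assumption \ref{hp2} we can, and will, take $\theta>0$.

\subsection{A-priori bounds and existence}
\label{apb}

\begin{lem}\label{bounds}
Consider a solution on $0\leq n\leq N$.
\begin{itemize}
\item[(a)] Under assumption \ref{hp1}, $\pi^n_i\geq\delta$ and $\|g^n\|\leq\Gamma$ for $1\leq n\leq N-1$.
\item[(b)] Under assumption \ref{hp2}, if $|V^N|_\infty\leq M$, then $|V^n|_\infty$ and $|\ln\pi^n|_\infty$, for $1\leq n\leq N$, are bounded by a constant that depends only on $M$, $c$ and $F$.
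\end{itemize}
\end{lem}
\begin{proof}
(a) By \eqref{hc}, $\|a^n\|\leq\Gamma$ and $\|g^n\|\leq\Gamma$. Hence the vector with components $\ln\pi^n_i+W_i(\pi^n_i)=a^n_i-\beta g^n_i$ has oscillation at most $2\Gamma$. Choose $j$ with $\pi^n_j\geq1/d$. Then
\[
\ln\pi^n_i+W_i(1)\geq-\ln d+W_j(1/d)-2\Gamma,
\]
which gives $\pi^n_i\geq\delta$.

(b) We have $|V^n|_\infty\leq C+\beta|V^{n+1}|_\infty$, and this bounds $V^n$. The entries of $P(V^n)$, and so those of $\pi^n$, are then bounded away from zero.
\end{proof}

The last observation also shows that a bounded solution on an infinite interval stays in a compact subset of $\{\pi>0\}\times\Rr^d$. We will use this whenever we take limits of translates.

\begin{pro}\label{exist}
Suppose assumption \ref{hp1} or assumption \ref{hp2} holds. Then the initial-terminal value problem has a solution.
\end{pro}
\begin{proof}
Suppose first that the $F_i$ are continuous on $[0,1]\times\Rr$. We argue as in \cite{GMS}. Given $(\pi^1,\dots,\pi^N)\in\Sss^N$, compute $V^{N-1},\dots,V^0$ from the first equation in \eqref{rec}, and then a new sequence of distributions from the second. This map is continuous, and Brouwer's theorem gives a fixed point, which is a solution.

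Under assumption \ref{hp1}, apply this to the costs $W_i(\max\{s,\delta\})$. They have the same constant $\delta$, because $\delta\leq1/d$, and the proof of lemma \ref{bounds}(a) uses only that they are nondecreasing. So the truncation is inactive for $1\leq n\leq N-1$. It remains to recompute $V^0$, which enters no other equation.
\end{proof}

\subsection{A monotonicity formula}
\label{mf}

For two solutions, let a hat denote the componentwise maximum, as in $\hat a^n=\max\{a^n,\tilde a^n\}$, and define
\begin{equation}\label{J}
J_n=\sum_ie^{\hat a^n_i-\hat V^n_i}
=\sum_i\frac{\max\{\pi^n_ie^{V^n_i},\,\tilde\pi^n_ie^{\tilde V^n_i}\}}{\max\{e^{V^n_i},\,e^{\tilde V^n_i}\}}.
\end{equation}
This quantity will replace the Lasry--Lions pairing $(\pi^n-\tilde\pi^n)\cdot(V^n-\tilde V^n)$. It carries no factor $\beta^n$. We say that a vector {\em has one sign} if it is $\geq0$ or $\leq0$.

\begin{pro}\label{mono}
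Suppose assumption \ref{hp1} or assumption \ref{hp2} holds. Then $J_{n+1}\leq J_n$. If $J_{n+1}=J_n$, then
\begin{itemize}
\item[(i)] $X^n$ has one sign;
\item[(ii)] $Y^{n+1}$ has one sign;
\item[(iii)] under assumption \ref{hp2}, $A^n_iB^n_i\geq0$ for every $i$.
\end{itemize}
\end{pro}
\begin{proof}
We claim that
\[
J_{n+1}\leq\sum_{i,j}K_{ij}\,e^{\hat x^n_i-\hat V^{n+1}_j}\leq\sum_ie^{\hat x^n_i-\hat g^n_i}\leq J_n.
\]
By \eqref{hc}, $e^{\hat a^{n+1}_j}\leq\sum_iK_{ij}e^{\hat x^n_i}$, which gives the first inequality. Since $K>0$, equality requires $\hat x^n=x^n$ or $\hat x^n=\tilde x^n$, that is, (i). In the same way $\sum_jK_{ij}e^{-\hat V^{n+1}_j}\leq e^{-\hat g^n_i}$ gives the second inequality, and equality requires (ii).

The third inequality holds term by term. Since $\tilde x-\tilde g=\tilde a-\tilde V$, it amounts to $X^++Y^+\leq A^++B^+$. This is the sum of the two inequalities
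\[
Y^+\leq\frac{\theta A^++\gamma B^+}{1+\theta},\qquad X^+\leq\frac{A^++(1+\theta-\gamma)B^+}{1+\theta},
\]
which follow from \eqref{node}. Under assumption \ref{hp2} both coefficients in the last one are positive, so it is strict if $AB<0$. This proves (iii).
\end{proof}

\subsection{Uniqueness}
\label{uniq}

With a common discount factor the next result also follows from the argument of Lasry and Lions. The proof below does not need one.

\begin{teo}\label{teoA}
Suppose assumption \ref{hp1} or assumption \ref{hp2} holds. Then for all $N\geq1$, $\pi^0>0$ and $V^N$, the initial-terminal value problem has exactly one solution.
\end{teo}
\begin{proof}
For two solutions with the same data we have
\[
J_0=\sum_i\pi^0_i=1,\qquad J_N=\sum_i\max\{\pi^N_i,\tilde\pi^N_i\}\geq1.
\]
By proposition \ref{mono}, $J_n=1$ for all $n$. In particular $\pi^N=\tilde\pi^N$, so $A^N=0$. The vector $X^{N-1}$ has one sign, so \eqref{hc} forces $X^{N-1}=0$. Since also $B^{N-1}=0$, we get $\pi^{N-1}=\tilde\pi^{N-1}$ and then $V^{N-1}=\tilde V^{N-1}$. The result follows by induction on $N$.
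\end{proof}

\section{Stationary Solutions}
\label{statsol}

We first construct a stationary solution of \eqref{mfg}. Its uniqueness will be proved in \S\ref{cvte}. The examples in \S\ref{ex1} and \S\ref{ex2} mark the limits of that result.

\subsection{Existence}

\begin{pro}\label{statex}
Suppose assumption \ref{hp1} holds. Then \eqref{mfg} has a stationary solution.
\end{pro}
\begin{proof}
Truncate $W$ as in proposition \ref{exist}. The map $(\pi,V)\mapsto(\pi P(V),\,W(\pi)+\beta\Gg(V))$ is well defined and continuous on $\Sss\times(\Rr^d/\Rr\one)$. Its range is bounded, since $\|\Gg(V)\|\leq\Gamma$. By Brouwer's theorem there are $\bar\pi$, $\bar V$ and $\bar\lambda$ with $\bar\pi=\bar\pi P(\bar V)$ and $\bar V+\bar\lambda=W(\bar\pi)+\beta\Gg(\bar V)$. If $\beta<1$, we remove $\bar\lambda$ by adding $\bar\lambda/(1-\beta)$ to $\bar V$. Lemma \ref{bounds}(a) shows that the truncation is inactive.
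\end{proof}

\subsection{Non-uniqueness for a nonlocal monotone coupling}
\label{ex1}

Fix any $\beta<1$. We give a game with three states and two stationary solutions, in which the coupling $W:\Sss\to\Rr^3$ is the gradient of a strongly convex quadratic function. This is an instance of the phenomenon from growth theory recalled in the introduction.

Read the states modulo $3$, let $(k_1,k_2,k_3)=(1,1,100)$, and take $K_{ii}=1$, $K_{i,i+1}=hk_i$ and $K_{i,i-1}=h^2$. For fixed $V$ and $h\to0$ we have $\Gg(V)\to V$ and $P(V)=I+hL+O(h^2)$, where $L$ generates the cycle with rates $k_ie^{V_i-V_{i+1}}$. So the invariant distribution of $P(V)$ tends to the probability vector proportional to $e^{V_{i+1}-V_i}/k_i$.

Let $V=(0,1,3)$ and $\tilde V=0$, and let $\pi$, $\tilde\pi$ be the corresponding invariant distributions. In the limit, $\pi\cdot V>0.7$ and $\tilde\pi\cdot V=103/201$. Put $\xi=\pi-\tilde\pi$, $\tilde w=-\beta\Gg(0)$ and $w=V-\beta\Gg(V)-\tilde w$. Since $w\to(1-\beta)V$, we have $w\cdot\xi>0$ for small $h$. The matrix
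\[
H=\frac{ww^T}{w\cdot\xi}+I-\frac{\xi\xi^T}{\xi\cdot\xi}
\]
is then symmetric and positive definite, and $H\xi=w$. Both $(\pi,V)$ and $(\tilde\pi,0)$ are stationary for the coupling $W(p)=\tilde w+H(p-\tilde\pi)$.

\subsection{Non-uniqueness for state dependent discount factors}
\label{ex2}

We now give two stationary solutions under assumption \ref{hp2}, with $F_i(s,g)=W_i(s)+\beta_ig$ and five states. Let
\[
K_{12}=0.8,\quad K_{14}=K_{15}=0.1,\quad K_{23}=K_{35}=K_{45}=K_{51}=1,
\]
and let all the other entries equal $h$. Take $\tilde V=0$ and $V=2+\ln(1,2,3,\tfrac5{29},5)$, so that $V>0$. For $h=0$ the matrices $P(\tilde V)$ and $P(V)$ are irreducible, with invariant distributions
\[
\tilde\pi=\tfrac1{37}(10,8,8,1,10),\qquad \pi=\tfrac1{169}(50,20,20,29,50).
\]
Thus $\pi_i<\tilde\pi_i$ for $i=2,3$, and $\pi_i>\tilde\pi_i$ for $i=1,4,5$. Moreover $B=\Gg(V)-\Gg(0)$ satisfies $B_2=V_3>V_2$ and $B_3=V_5>V_3$. These strict inequalities persist for small $h>0$.

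Choose $\beta_2,\beta_3\in(0,1)$ close to $1$, and $\beta_1,\beta_4,\beta_5>0$ close to $0$. Then $V_i-\beta_iB_i$ has the same strict sign as $\pi_i-\tilde\pi_i$ for every $i$. Hence the affine function $W_i$ determined by
\[
W_i(\pi_i)=V_i-\beta_i\Gg(V)_i,\qquad W_i(\tilde\pi_i)=-\beta_i\Gg(0)_i
\]
is strictly increasing, and both pairs are stationary.

\section{Convergence for recursive costs}
\label{recsec}

In this section assumption \ref{hp2} is in force. We show in \S\ref{ncr} that solutions cannot cross, and deduce in \S\ref{crec} that they converge. We write $Z=(\pi,V)$, and define
\[
Z\succ\tilde Z\quad\text{if}\quad V_i>\tilde V_i\ \text{ and }\ \pi_ie^{V_i}>\tilde\pi_ie^{\tilde V_i}\ \text{ for all } i.
\]
Two pairs are {\em comparable} if $Z\succ\tilde Z$ or $\tilde Z\succ Z$. This is an open condition. If $Z^n$ and $\tilde Z^n$ are comparable, then $J_n=1$.

\subsection{Solutions do not cross}
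\label{ncr}

\begin{lem}\label{persist}
Suppose two solutions satisfy $Z^{n_1}\succ\tilde Z^{n_1}$ and are comparable at a time $n_2>n_1$. Then $Z^n\succ\tilde Z^n$ for $n_1\leq n\leq n_2$.
\end{lem}
\begin{proof}
We have $J_{n_1}=J_{n_2}=1$, so equality holds in proposition \ref{mono} for $n_1\leq n<n_2$. Suppose $A^n>0$ for such an $n$. Then $B^n\geq0$ by (iii), so $X^n>0$ and $Y^n>0$ by \eqref{node}, and $A^{n+1}>0$ by \eqref{hc}. By induction, $Z^n\succ\tilde Z^n$ for $n_1\leq n<n_2$, and $A^{n_2}>0$. The last inequality decides the order at time $n_2$.
\end{proof}

\begin{lem}\label{entire}
Two bounded solutions defined on all of $\Zz$ are, at each time, equal or comparable.
\end{lem}
\begin{proof}
First consider any two solutions with $J_1=J_0$. By (i) and \eqref{hc}, $A^1$ has one sign, so $\hat a^1$ equals $a^1$ or $\tilde a^1$, and $J_1\leq1$. By (ii), $\hat V^1$ equals $V^1$ or $\tilde V^1$, and $J_1\geq1$. Hence $J_1=1$.

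For the given solutions, $J_n$ is monotone and bounded, so it has limits as $n\to\pm\infty$. Translating both solutions and passing to a subsequence, we obtain a pair of solutions for which $J$ is constantly equal to the limit at $+\infty$, and likewise at $-\infty$. By the first paragraph both limits equal $1$. Thus $J_n=1$ for all $n$.

Fix $n$. By (i) we may assume that $X^{n-1}\geq0$. If $X^{n-1}=0$, then $A^n=0$, and $J_n=1$ forces $\hat V^n=V^n=\tilde V^n$, so $Z^n=\tilde Z^n$. Otherwise $A^n>0$ by \eqref{hc}. Then $B^n\geq0$ by (iii), and $Y^n>0$ by \eqref{node}.
\end{proof}

\subsection{Convergence}
\label{crec}

\begin{teo}\label{teoB}
Suppose assumption \ref{hp2} holds. Then
\begin{itemize}
\item[(a)] the set $\Sigma$ of stationary solutions of \eqref{rec} is nonempty and totally ordered by $\succ$;
\item[(b)] for each $\pi^0>0$ there is a bounded solution on $n\geq0$, and every such solution converges to an element of $\Sigma$;
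\item[(c)] for all $M,\eta>0$ there is a number $L$, independent of $N$ and $\pi^0$, such that each solution on $0\leq n\leq N$ with $|V^N|_\infty\leq M$ lies within distance $\eta$ of $\Sigma$ for all but at most $L$ values of $n$.
\end{itemize}
\end{teo}
\begin{proof}
Distinct elements of $\Sigma$ are comparable by lemma \ref{entire}. That $\Sigma\neq\emptyset$ will follow from (b).

(b) A bounded solution is obtained from the problems with $V^N=0$, by lemma \ref{bounds}(b) and a diagonal argument. Let $(Z^n)_{n\geq0}$ be any bounded solution. Every sequence of times $n_k\to\infty$ has a subsequence along which the translates $(Z^{n_k+n})_n$ converge to a bounded solution $Z_*$ on $\Zz$.

Suppose that $Z_*^1\neq Z_*^0$ for one of these limits. By lemma \ref{entire}, applied to $Z_*$ and its shift, these two pairs are comparable. So $Z^{n+1}$ and $Z^n$ are comparable for infinitely many $n$. By lemma \ref{persist}, applied to $Z$ and its shift, $a^n$ and $V^n$ are eventually monotone, and therefore $Z^n$ converges. This contradicts $Z^1_*\neq Z^0_*$.

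Hence $Z_*^1=Z_*^0$ for every limit. It follows that $Z^{n+1}-Z^n\to0$, and that the set $\Omega$ of limit points of $Z^n$ is contained in $\Sigma$. A bounded sequence whose increments tend to zero has a connected set of limit points. So if $\Omega$ is not a single point, it contains three points $S_3\succ S_2\succ S_1$. Then $Z^{n_1}\succ S_2$ for some $n_1$, and $S_2\succ Z^{n_2}$ for some $n_2>n_1$. This contradicts lemma \ref{persist}.

(c) We claim that there are $\ell\geq1$ and $\kappa>0$ with the following property. If $\ell\leq n\leq N-\ell$ and $Z^n$ is at distance at least $\eta$ from $\Sigma$, then $Z^{n+1}$ and $Z^n$ are comparable and $|a^{n+1}_1-a^n_1|\geq\kappa$. Otherwise we could take counterexamples with $\ell\to\infty$ and $\kappa\to0$, translate them, and pass to the limit using lemma \ref{bounds}(b). We would obtain a bounded solution $Z_*$ on $\Zz$ with $Z_*^0\notin\Sigma$, so that $Z_*^1\neq Z_*^0$. By lemma \ref{entire} these pairs are comparable. Since comparability is given by strict inequalities, this contradicts the choice of the counterexamples.

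By lemma \ref{persist}, the sequence $a^n_1$ is monotone from the first time $n$ as in the claim until one step after the last. As it is bounded independently of $N$, so is the number of these times.
\end{proof}

\section{Exponential convergence to equilibrium}
\label{cvte}

We now prove the main result, under assumption \ref{hp1}. We linearize the system in \S\ref{lin}, estimate the effect of the initial and of the terminal data in \S\ref{ini} and \S\ref{ter}, and return to the nonlinear problem in \S\ref{expc}.

\subsection{The linearized system}
\label{lin}

Call a stochastic matrix {\em admissible} if it has the form $D_1KD_2$ or $D_1K^TD_2$, with $D_1$, $D_2$ positive diagonal matrices. An admissible matrix $M$ satisfies $M_{ij}M_{kl}\leq e^\Delta M_{il}M_{kj}$ for all indices. For a positive stochastic matrix with this property, the theorem of Birkhoff and Hopf \cite{Bi, Hopf} states that
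\begin{equation}\label{bh}
\|Mv\|\leq\tau\|v\|\qquad\text{for all } v\in\Rr^d.
\end{equation}
Given $i$ and $k$, there is $l$ with $M_{il}\leq M_{kl}$, and so $M_{ij}\leq e^\Delta M_{kj}$ for all $j$. Thus we also have
\begin{equation}\label{harn}
\max_i(Mu)_i\leq e^\Delta\min_i(Mu)_i\qquad\text{for all } u\geq0.
\end{equation}

Fix a solution of \eqref{mfg} on $0\leq n\leq N$, and define
\[
P_n=P(V^{n+1}),\qquad (Q_n)_{ji}=\frac{\pi^n_i(P_n)_{ij}}{\pi^{n+1}_j},\qquad \theta_n=\diag\big(\pi^n_iW_i'(\pi^n_i)\big).
\]
The matrices $P_n$ and $Q_n$ are admissible, $\pi^nP_n=\pi^{n+1}$ and $\pi^{n+1}Q_n=\pi^n$. The operator $Q_n:L^2(\pi^n)\to L^2(\pi^{n+1})$ is the adjoint of $P_n$, and has norm at most $1$ by Jensen's inequality. By lemma \ref{bounds}(a), $0\leq\theta_n\leq\Theta I$ for $1\leq n<N$.

Let a dot denote a variation, and let $r^n$ be the variation of $\ln\pi^n$, so that $\dot a^n=r^n+\dot V^n$ and $\dot x^n=r^n+\dot g^n$. Differentiating \eqref{hc} and \eqref{mfg} gives
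\begin{align}
&\dot a^{n+1}=Q_n\dot x^n,\qquad\dot g^n=P_n\dot V^{n+1},&&0\leq n<N,\label{l1}\\
&\dot V^n=\theta_nr^n+\beta\dot g^n,&&1\leq n<N.\label{l2}
\end{align}
For given $r^0$ and $\dot V^N$ this is a square linear system for $r^1,\dots,r^N$ and $\dot V^1,\dots,\dot V^{N-1}$. As in \eqref{node}, equation \eqref{l2} implies
\begin{equation}\label{l3}
(I+\theta_n)\dot V^n=\theta_n\dot a^n+\beta\dot g^n,\qquad
(I+\theta_n)\dot x^n=\dot a^n+\big((1-\beta)I+\theta_n\big)\dot g^n.
\end{equation}
Also, by \eqref{l1},
\begin{equation}\label{mass}
\pi^{n+1}\cdot r^{n+1}=\pi^{n+1}\cdot(Q_n\dot x^n-\dot V^{n+1})=\pi^n\cdot(\dot x^n-\dot g^n)=\pi^n\cdot r^n.
\end{equation}

\subsection{Dependence on the initial data}
\label{ini}

Let $\kappa_N=0$ and $\kappa_n=\Theta+\beta\kappa_{n+1}$, so that $\kappa_n\leq\Theta/(1-\beta)$ if $\beta<1$. Starting from $R_N=0$, we define, backwards in time,
\begin{align*}
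S_n&=P_nR_{n+1}Q_n,&&0\leq n<N,\\
T_n&=\big[I+\theta_n-\big((1-\beta)I+\theta_n\big)S_n\big]^{-1},&&1\leq n<N,\\
R_n&=(I+\theta_n)^{-1}(\theta_n+\beta S_nT_n),&&1\leq n<N.
\end{align*}
The matrices $R_n$ are positive in two senses, entrywise and as quadratic forms, and we will need both.

\begin{lem}\label{ricc}
These matrices are well defined, and:
\begin{itemize}
\item[(a)] their entries are nonnegative, $T_n$ has a positive diagonal, $R_n\one\leq\one$, and $T_n\one\leq\beta^{-1}\one$;
\item[(b)] $I-R_n=(I-S_n)T_n$ for $1\leq n<N$;
\item[(c)] $R_n$ and $S_n$ are self-adjoint in $L^2(\pi^n)$, with spectra contained in $[0,\frac{\kappa_n}{1+\kappa_n}]$ and $[0,\frac{\kappa_{n+1}}{1+\kappa_{n+1}}]$, respectively;
\item[(d)] every solution of \eqref{l1}--\eqref{l2} with $\dot V^N=0$ satisfies $\dot V^n=R_n\dot a^n$, $\dot g^n=S_n\dot x^n$ and $\dot x^n=T_n\dot a^n$, for those $n$ for which each matrix is defined.
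\end{itemize}
Consequently \eqref{l1}--\eqref{l2} has a unique solution for all $r^0$ and $\dot V^N$.
\end{lem}
\begin{proof}
The assertions about $R_N$ are trivial. Suppose those about $R_{n+1}$ hold. Then $S_n$ has nonnegative entries and $S_n\one\leq\one$. It satisfies (c), since $S_n=Q_n^*R_{n+1}Q_n$. Equation \eqref{l1} gives $\dot g^n=S_n\dot x^n$.

Now let $n\geq1$. The matrix to be inverted equals $(I+\theta_n)(I-DS_n)$, where $D$ is diagonal with entries in $[0,1)$. By the Neumann series, $T_n$ exists and has nonnegative entries and a positive diagonal. From $T_n^{-1}\one\geq\beta\one$ we get $T_n\one\leq\beta^{-1}\one$, and then $R_n\one\leq\one$. This proves (a). Substituting $\dot g^n=S_n\dot x^n$ in \eqref{l3} proves (d).

Since $T_n^{-1}=(I+\theta_n)(I-S_n)+\beta S_n$, we have
\[
I-R_n=(I+\theta_n)^{-1}(T_n^{-1}-\beta S_n)T_n=(I-S_n)T_n,
\]
which is (b). Let $E=\theta_n+\beta S_n(I-S_n)^{-1}$. This operator is self-adjoint in $L^2(\pi^n)$, with spectrum in $[0,\Theta+\beta\kappa_{n+1}]=[0,\kappa_n]$. As $T_n^{-1}=(I+E)(I-S_n)$, part (b) gives $I-R_n=(I+E)^{-1}$, and (c) follows.

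Finally, suppose $\dot V^N=0$ and $r^0=0$. Then $(I-S_0)\dot x^0=0$, so $\dot x^0=0$ by (c), and the whole solution vanishes by (d) and \eqref{l1}. The square system is therefore nonsingular.
\end{proof}

For $n\geq1$ set
\begin{equation}\label{Cn}
C_n=\frac1{1-\tau^2}\min\Big\{\beta^{1-n},\ e^\Delta\Big(1+\frac\Theta{1-\beta}\Big)\Big\},
\end{equation}
where the second entry is omitted if $\beta=1$. For each $\beta\in(0,1]$ the sequence $C_n$ is bounded.

\begin{pro}\label{fwd}
Suppose $\dot V^N=0$ and $\pi^0\cdot r^0=0$. Then, for $1\leq n\leq N$,
\[
\|\dot V^n\|\leq\|\dot a^n\|\leq C_n\tau^n\|r^0\|.
\]
\end{pro}
\begin{proof}
By lemma \ref{ricc}(d), $\dot a^{n+1}=Q_nT_n\dot a^n$ for $1\leq n<N$. We compare $\dot a^n$ with the positive solution of this recursion given by $p^1=\one$ and $p^{n+1}=Q_nT_np^n$.

We first bound $p^n$. Lemma \ref{ricc}(a) gives $p^n\leq\beta^{1-n}\one$. To get a bound that does not grow with $n$, we use conservation of mass. Consider the row vectors $\mu_n=\pi^n(I-R_n)$. Since $R_n$ is self-adjoint, $(\mu_n)_i=\pi^n_i\,(1-(R_n\one)_i)$, which is nonnegative. By (c),
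\[
\frac1{1+\kappa_n}\leq\mu_n\one\leq1.
\]
By (b),
\[
\mu_{n+1}Q_nT_n=(\pi^n-\pi^nP_nR_{n+1}Q_n)T_n=\pi^n(I-S_n)T_n=\mu_n.
\]
Hence $\mu_np^n=\mu_1\one\leq1$, and so $\min_ip^n_i\leq1+\kappa_n$. The vector $p^n$ is the image of a positive vector under $Q_{n-1}$, so \eqref{harn} gives $\max_ip^n_i\leq e^\Delta(1+\kappa_n)$. Together, the two bounds yield
\begin{equation}\label{pb}
\max_ip^n_i\leq(1-\tau^2)\,C_n.
\end{equation}

Next let $z^n_i=\dot a^n_i/p^n_i$. Then
\[
z^{n+1}=\Big[\diag(p^{n+1})^{-1}Q_n\diag(T_np^n)\Big]\Big[\diag(T_np^n)^{-1}T_n\diag(p^n)\Big]z^n.
\]
Both matrices in brackets are stochastic, and the first is admissible. By \eqref{bh}, $\|z^{n+1}\|\leq\tau\|z^n\|$. Since $z^1=Q_0\dot x^0$, we obtain $\|z^n\|\leq\tau^n\|\dot x^0\|$.

By \eqref{mass}, $\mu_n\dot a^n=\pi^n\cdot r^n=0$. Therefore $\min_i\dot a^n_i\leq0\leq\max_i\dot a^n_i$, and the same holds for $z^n$. This has two consequences. First, by \eqref{pb},
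\[
\|\dot a^n\|\leq\|z^n\|\max_ip^n_i\leq(1-\tau^2)\,C_n\tau^n\|\dot x^0\|.
\]
Second, each component of $\dot V^n=R_n\dot a^n$ is a convex combination of $0$ and the components of $\dot a^n$, so that $\|\dot V^n\|\leq\|\dot a^n\|$.

It remains to estimate $\dot x^0=r^0+P_0\dot V^1$. We have $\|P_0\dot V^1\|\leq\tau\|\dot a^1\|\leq\tau^2\|\dot x^0\|$, and hence $(1-\tau^2)\|\dot x^0\|\leq\|r^0\|$.
\end{proof}

\subsection{Dependence on the terminal data}
\label{ter}

\begin{pro}\label{bwd}
Suppose $r^0=0$. Then, for $1\leq n\leq N$,
\[
\|\dot a^n\|\leq\|\dot V^n\|\leq(\beta\tau)^{N-n}\|\dot V^N\|.
\]
\end{pro}
\begin{proof}
We show by induction that $\dot x^n=U_n\dot g^n$ for a stochastic matrix $U_n$, $0\leq n<N$. For $n=0$ this holds with $U_0=I$. Suppose it holds for $n-1$. By \eqref{l1}, $\dot a^n=O\dot V^n$, where $O=Q_{n-1}U_{n-1}P_{n-1}$ is stochastic. In particular $\|\dot a^n\|\leq\|\dot V^n\|$.

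If $n<N$, the first equation in \eqref{l3} reads $(I+\theta_n-\theta_nO)\dot V^n=\beta\dot g^n$. The matrix on the left fixes $\one$, and has a nonnegative inverse $H$ by the Neumann series. Thus $H$ is stochastic and $\dot V^n=\beta HP_n\dot V^{n+1}$. By \eqref{bh}, $\|\dot V^n\|\leq\beta\tau\|\dot V^{n+1}\|$. The second equation in \eqref{l3} gives $\dot x^n=U_n\dot g^n$ with
\[
U_n=(I+\theta_n)^{-1}\big(\beta OH+(1-\beta)I+\theta_n\big),
\]
which is stochastic. This completes the induction and proves both inequalities.
\end{proof}

\subsection{The nonlinear estimate}
\label{expc}

In the next statement we restore the parameter $\ep$.

\begin{teo}\label{teoC}
Suppose assumption \ref{hp1} holds. Then any two solutions of \eqref{mfg} on $0\leq n\leq N$ satisfy, for $1\leq n\leq N$,
\[
\max\Big\{\frac{\|\ln\pi^n-\ln\tilde\pi^n\|}2,\ \frac{\|V^n-\tilde V^n\|}\ep\Big\}
\leq C_n\,\tau^n\,\|\ln\pi^0-\ln\tilde\pi^0\|+(\beta\tau)^{N-n}\,\frac{\|V^N-\tilde V^N\|}\ep,
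\]
with $\tau$ as in \eqref{tau} and $C_n$ as in \eqref{Cn}.
\end{teo}
\begin{proof}
Take $\ep=1$. For $0\leq s\leq1$, let $\pi^0(s)$ be the probability vector proportional to $(\pi^0)^s(\tilde\pi^0)^{1-s}$, and let $V^N(s)=sV^N+(1-s)\tilde V^N$. By theorem \ref{teoA} these data determine a unique solution. The linearized system is nonsingular by lemma \ref{ricc}, so by the implicit function theorem this solution is a $C^1$ function of $s$. Its derivative solves \eqref{l1}--\eqref{l2}, with
\[
\dot V^N=V^N-\tilde V^N,\qquad\|r^0\|=\|\ln\pi^0-\ln\tilde\pi^0\|,\qquad\pi^0(s)\cdot r^0=0.
\]
Write the derivative as the sum of a solution with $\dot V^N=0$ and a solution with $r^0=0$. Propositions \ref{fwd} and \ref{bwd} bound both $\|\dot V^n\|$ and $\|\dot a^n\|$ by the right hand side in the statement. Since $r^n=\dot a^n-\dot V^n$, integration in $s$ finishes the proof.
\end{proof}

If $sW_i'(s)\leq L$ on $(0,1]$, as happens for logarithms and positive powers, then $\Theta\leq L/\ep$, and the estimate does not involve the number of states.

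\begin{teo}\label{teoD}
Suppose assumption \ref{hp1} holds. Then
\begin{itemize}
\item[(a)] the system \eqref{mfg} has a unique stationary solution $(\bar\pi,\bar V)$;
\item[(b)] every solution on $0\leq n\leq N$ satisfies \eqref{main}, with $C$ independent of $N$, $\pi^0$ and $V^N$;
\item[(c)] if $\beta<1$, then for each $\pi^0>0$ there is exactly one bounded solution on $n\geq0$, and it satisfies $|\pi^n-\bar\pi|_\infty+|V^n-\bar V|_\infty\leq C\tau^{n-1}$ for $n\geq1$.
\end{itemize}
\end{teo}
\begin{proof}
Let $(\bar\pi,\bar V)$ be given by proposition \ref{statex}. By lemma \ref{bounds}(a), the left hand side of \eqref{main} is bounded for $1\leq n\leq N-1$, independently of $N$ and of the data. This proves \eqref{main} for $n=1$. For $n\geq2$, apply theorem \ref{teoC} on the interval from $1$ to $N-1$, with the stationary solution as the second solution. This proves (b).

Applying (b) to another stationary solution, with $N=2n\to\infty$, we find that it has the distribution $\bar\pi$, and that its value function differs from $\bar V$ by a constant $k$. If $\beta<1$, then \eqref{mfg} gives $k=\beta k$, so $k=0$. This proves (a).

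Let $\beta<1$. By lemma \ref{bounds}(a), the solutions with $V^N=0$ satisfy $|V^n|_\infty\leq C+\beta|V^{n+1}|_\infty$ for $1\leq n<N$. A diagonal argument then yields a bounded solution on $n\geq0$. Letting $N\to\infty$ in theorem \ref{teoC} shows that two bounded solutions with the same $\pi^0$ have the same distributions. Letting $N\to\infty$ in (b) gives the estimate for $\pi^n-\bar\pi$. Finally, $\Gg$ is nonexpansive for $|\cdot|_\infty$, so any two bounded solutions satisfy
\[
|V^n-\tilde V^n|_\infty\leq\sum_{k\geq0}\beta^k\,|W(\pi^{n+k})-W(\tilde\pi^{n+k})|_\infty.
\]
This gives the uniqueness of $V^n$. Since $W$ is Lipschitz on $[\delta,1]$, it also gives the estimate for $V^n-\bar V$.
\end{proof}

Neither rate can be replaced by a smaller function of $\Delta$ and $\beta$. Indeed, let $d=2$, $W=0$, $K_{11}=K_{22}=1-p$ and $K_{12}=K_{21}=p$, with $0<p<1/2$. Then $\tau=1-2p$, $\bar\pi=(\frac12,\frac12)$ and $\bar V=0$. If $V^N=0$, then $\pi^n-\bar\pi=\tau^n(\pi^0-\bar\pi)$. On the other hand $D\Gg(0)=K$, so $\|V^n\|/\|V^N\|\to(\beta\tau)^{N-n}$ as $\|V^N\|\to0$.

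\section{The continuous model}
\label{pde}

The continuous counterpart of the entropy penalization is a quadratic control cost. In this last section we consider, on the torus $\Tt^k$ of any dimension, the system
\begin{equation}\label{cmfg}
\left\{
\begin{aligned}
&-u_t-\Delta u+|Du|^2-b\cdot Du+\rho u=f(x,m),\\
&m_t-\Delta m+\dv\big(m\,(b-2Du)\big)=0,\qquad m>0,\quad\textstyle\int m\,dx=1.
\end{aligned}
\right.
\end{equation}
Here $\Delta$ is the Laplacian. Any positive viscosity and any positive multiple of $|Du|^2$ reduce to this case by scaling $t$ and $u$.

\begin{hypothesis}\label{hp3}
We have $\rho>0$. The vector field $b$ is smooth on $\Tt^k$, the function $f$ is smooth on $\Tt^k\times(0,\infty)$, and $\partial_mf\geq0$.
\end{hypothesis}

The drift $b$ need not be a gradient. We call a classical solution {\em $M$-bounded} if $|u|+|f(x,m)|\leq M$. If $f$ is bounded, the maximum principle gives $|u|\leq\max\{|u(T)|_\infty,|f|_\infty/\rho\}$ on $[0,T]$. In that case all solutions with a given terminal cost are $M$-bounded, with $M$ independent of $T$ and of $m(0)$. For unbounded $f$, such a bound is a hypothesis of the theorem below.

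\subsection{A cooperative system for the difference of two solutions}

Let $\phi=me^u$, $\psi=e^{-u}$ and $q=f(x,m)-\rho u$. Then \eqref{cmfg} becomes
\begin{equation}\label{chc}
\phi_t-\Delta\phi+\dv(b\phi)=-q\phi,\qquad\psi_t+\Delta\psi+b\cdot D\psi=q\psi.
\end{equation}

\begin{lem}\label{reg}
For an $M$-bounded solution on $[0,T]$, the functions $u$ and $\ln m$ and each of their derivatives are bounded on $\Tt^k\times[\frac12,T-\frac12]$, by constants independent of $T$ and of the solution.
\end{lem}
\begin{proof}
The equations \eqref{chc} are linear with bounded coefficients, and both $\psi$ and $\int\phi\,dx$ lie in $[e^{-M},e^M]$. The parabolic Harnack inequality bounds $\phi$ above and away from zero for $\frac14\leq t\leq T-\frac14$. Interior H\"older estimates then apply to $\phi$ and $\psi$. Since $q=f(x,\phi\psi)+\rho\ln\psi$, Schauder estimates can be iterated. See \cite{Li} for these standard results.
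\end{proof}

Given two solutions, let $\mu=\tilde\phi\psi=\tilde me^{\tilde u-u}$, $v=b+2D\ln\psi$ and $w=b-2D\ln\tilde\phi$. By \eqref{chc} and the product rule,
\[
\mu_t-\Delta\mu+\dv(\mu v)=(q-\tilde q)\mu=\mu_t+\Delta\mu+\dv(\mu w).
\]
Taking the two solutions equal shows that the operator on the left annihilates $m$, and the one on the right annihilates $\tilde m$. Define
\[
\alpha=m-\mu,\qquad\zeta=\tilde m-\mu.
\]
Then $m-\tilde m=\alpha-\zeta$ and $\zeta=\mu\,(e^{u-\tilde u}-1)$. Hence $(q-\tilde q)\mu=\theta(\alpha-\zeta)-\sigma\zeta$, where
\[
\theta=\mu\int_0^1\partial_mf\big(x,sm+(1-s)\tilde m\big)\,ds\geq0,\qquad
\sigma=\rho\,\frac{u-\tilde u}{e^{u-\tilde u}-1}>0,
\]
with $\sigma=\rho$ where $u=\tilde u$. We arrive at
\begin{equation}\label{coop}
\left\{
\begin{aligned}
&\alpha_t-\Delta\alpha+\dv(\alpha v)+\theta\alpha=(\theta+\sigma)\zeta,\\
&-\zeta_t-\Delta\zeta-\dv(\zeta w)+(\theta+\sigma)\zeta=\theta\alpha,\\
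&\textstyle\int\alpha\,dx=\int\zeta\,dx.
\end{aligned}
\right.
\end{equation}

\begin{lem}\label{liou}
Let $v$, $w$, $\theta\geq0$ and $\sigma>0$ be smooth on $\Tt^k\times\Rr$, and suppose that they and each of their derivatives are bounded for $t\leq0$. Let $(\alpha,\zeta)$ be a classical solution of \eqref{coop} on $\Tt^k\times\Rr$ which is bounded for $t\leq0$. If $\alpha\leq0$ and $\zeta\leq0$ for all large $t$, then $\alpha\leq0$ and $\zeta\leq0$ for all $t$.
\end{lem}
\begin{proof}
Write $\mathcal Lh=h_t-\Delta h+\dv(hv)+\theta h$. We use the following form of the strong maximum principle: if $h\geq0$ is continuous, $\mathcal Lh\geq0$ in the sense of distributions, and $h(t_0)\not\equiv0$, then $h>0$ for $t>t_0$. It follows by comparing $h$ with the solution of the homogeneous equation that has the same data at time $t_0$.

By Kato's inequality, the distributions
\begin{align*}
\nu_1&=(\theta+\sigma)\zeta^+-\mathcal L\alpha^+,\\
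\nu_2&=\theta\alpha^++\partial_t\zeta^++\Delta\zeta^++\dv(\zeta^+w)-(\theta+\sigma)\zeta^+
\end{align*}
are nonnegative measures. Let $I(t)=\int(\alpha^+-\zeta^+)\,dx$. Adding the two expressions and integrating, we get
\[
I(t_1)-I(t_2)=(\nu_1+\nu_2)\big(\Tt^k\times(t_1,t_2)\big),\qquad t_1<t_2.
\]
This is the analogue of proposition \ref{mono}. The function $I$ is bounded and vanishes for large $t$. So $\nu_1+\nu_2$ has finite total mass, equal to $I(-\infty)$.

We show that this mass is zero. Translate in time along a sequence tending to $-\infty$. By interior estimates, along a subsequence the coefficients and $(\alpha,\zeta)$ converge locally uniformly to smooth limits, which we mark with a star. The translates of $\nu_1$ tend to zero on compact sets, so $\mathcal L_*\alpha_*^+\geq0$. By the strong maximum principle, there is a time at which $\alpha_*$ is everywhere $\leq0$ or everywhere $>0$. At that time,
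\[
\int\alpha_*^+\,dx=\Big(\int\alpha_*\,dx\Big)^+=\Big(\int\zeta_*\,dx\Big)^+\leq\int\zeta_*^+\,dx.
\]
Therefore $I(-\infty)\leq0$, and $\nu_1=\nu_2=0$.

We now have $\mathcal L\alpha^+=(\theta+\sigma)\zeta^+\geq0$. Since $\alpha^+$ vanishes for large $t$, it vanishes identically. As $\sigma>0$, the same equation gives $\zeta^+=0$.
\end{proof}

\subsection{Convergence to equilibrium}

\begin{teo}\label{teoE}
Suppose assumption \ref{hp3} holds. Then \eqref{cmfg} has at most one classical stationary solution. Suppose in addition that, for some $M$, there are $M$-bounded solutions on arbitrarily long intervals. Then a stationary solution $(\bar u,\bar m)$ exists, and there are $C,\omega>0$, depending only on $M$, $\rho$, $b$ and $f$, such that every $M$-bounded solution on $[0,T]$ satisfies
\[
|u(t)-\bar u|_\infty+|m(t)-\bar m|_\infty\leq C\big(e^{-\omega t}+e^{-\omega(T-t)}\big),\qquad1\leq t\leq T-1.
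\]
\end{teo}
\begin{proof}
We first show that two solutions on $\Tt^k\times\Rr$, each $M$-bounded for some $M$, coincide. For every $\eta>0$ the pair $(\tilde u+\eta e^{\rho t},\tilde m)$ also solves \eqref{cmfg}. Form $(\alpha,\zeta)$ from $(u,m)$ and this solution. Then $\mu\to+\infty$ uniformly as $t\to+\infty$, so $\alpha$ and $\zeta$ are negative for large $t$. The other hypotheses of lemma \ref{liou} follow from lemma \ref{reg}. Hence $\zeta\leq0$ and $\alpha\leq0$. Letting $\eta\to0$, we obtain $u\leq\tilde u$ and $me^u\leq\tilde me^{\tilde u}$. Exchanging the two solutions shows that they are equal.

In particular there is at most one stationary solution. If there are $M$-bounded solutions on arbitrarily long intervals, lemma \ref{reg} yields one on $\Rr$. It coincides with its own translates, so it is stationary. Call it $(\bar u,\bar m)$.

Next consider \eqref{coop} with the coefficients obtained when both solutions equal $(\bar u,\bar m)$. We call this the limit system. In it $\sigma=\rho$, and $(e^{\rho t}\bar m,e^{\rho t}\bar m)$ is a solution. If $(\alpha,\zeta)$ is a bounded solution of the limit system on $\Rr$, then lemma \ref{liou} applies to $\pm(\alpha,\zeta)-\eta e^{\rho t}(\bar m,\bar m)$ for every $\eta>0$. Hence $\alpha=\zeta=0$.

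Now let $(u,m)$ be $M$-bounded on $[0,T]$, form $(\alpha,\zeta)$ with $(\tilde u,\tilde m)=(\bar u,\bar m)$, and set $e(t)=|\alpha(t)|_\infty+|\zeta(t)|_\infty$. We claim that there is $R>0$, independent of $T$ and of the solution, such that
\begin{equation}\label{half}
e(t)\leq\frac12\max_{|s-t|\leq R}e(s)\qquad\text{whenever }[t-R,t+R]\subset[1,T-1].
\end{equation}
Otherwise, take counterexamples with $R\to\infty$, translated so that $t=0$. By lemma \ref{reg} and the first step, they converge to $(\bar u,\bar m)$, locally uniformly with all derivatives. So the coefficients in \eqref{coop} converge to those of the limit system. The functions $(\alpha,\zeta)/e(0)$ are bounded by $2$ on $[-R,R]$. By interior estimates, a subsequence converges locally uniformly to a bounded solution of the limit system on $\Rr$ that is nonzero at $t=0$. This is impossible, and \eqref{half} follows.

The function $e$ is bounded on $[1,T-1]$ by lemma \ref{reg}. Iterating \eqref{half} gives $e(t)\leq C(e^{-\omega t}+e^{-\omega(T-t)})$, with $\omega=(\ln2)/R$. Since $m-\bar m=\alpha-\zeta$ and $\zeta=\bar m\,(1-e^{\bar u-u})$, and $u$ is bounded, the theorem follows.
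\end{proof}

\begin{thebibliography}{99}

\bibitem{ACM} E. Artu\c{c}, S. Chaudhuri and J. McLaren, Trade shocks and labor adjustment: a structural empirical approach, {\em Amer. Econ. Rev.} 100 (2010), 1008--1045.

\bibitem{AL} S. Aubry and P. Y. Le Daeron, The discrete Frenkel--Kontorova model and its extensions I, {\em Physica D} 8 (1983), 381--422.

\bibitem{Bi} G. Birkhoff, Extensions of Jentzsch's theorem, {\em Trans. Amer. Math. Soc.} 85 (1957), 219--227.

\bibitem{BM} M. Boldrin and L. Montrucchio, On the indeterminacy of capital accumulation paths, {\em J. Econom. Theory} 40 (1986), 26--39.

\bibitem{BG} E. Bolthausen and I. Goldsheid, Recurrence and transience of random walks in random environments on a strip, {\em Comm. Math. Phys.} 214 (2000), 429--447.

\bibitem{CLLP} P. Cardaliaguet, J.-M. Lasry, P.-L. Lions and A. Porretta, Long time average of mean field games, {\em Netw. Heterog. Media} 7 (2012), 279--301.

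\bibitem{CP} P. Cardaliaguet and A. Porretta, Long time behavior of the master equation in mean field game theory, {\em Anal. PDE} 12 (2019), 1397--1453.

\bibitem{CiP} M. Cirant and A. Porretta, Long time behaviour and turnpike solutions in mildly non-monotone mean field games, arXiv:2101.09965.

\bibitem{CoP} A. Cohen and A. Priya, Entropy-regularized finite-state mean field control: regularity and stability, arXiv:2610.24883.

\bibitem{CT} M. G. Crandall and L. Tartar, Some relations between nonexpansive and order preserving mappings, {\em Proc. Amer. Math. Soc.} 78 (1980), 385--390.

\bibitem{FL} J. Franklin and J. Lorenz, On the scaling of multidimensional matrices, {\em Linear Algebra Appl.} 114/115 (1989), 717--735.

\bibitem{GMS} D. A. Gomes, J. Mohr and R. R. Souza, Discrete mean field games, arXiv:0903.1620; published as Discrete time, finite state space mean field games, {\em J. Math. Pures Appl.} 93 (2010), 308--328.

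\bibitem{Gu} O. Gu\'eant, Mean field games equations with quadratic Hamiltonian: a specific approach, {\em Math. Models Methods Appl. Sci.} 22 (2012), 1250022.

\bibitem{Ho} F. H\"ofer, Convergence of potential mean-field games via Lyapunov methods, arXiv:2604.17639.

\bibitem{Hopf} E. Hopf, An inequality for positive linear integral operators, {\em J. Math. Mech.} 12 (1963), 683--692.

\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, {\em Commun. Inf. Syst.} 6 (2006), 221--252.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, Mean field games, {\em Jpn. J. Math.} 2 (2007), 229--260.

\bibitem{Li} G. M. Lieberman, {\em Second Order Parabolic Differential Equations}, World Scientific, 1996.

\bibitem{Ma} H. Matano, Convergence of solutions of one-dimensional semilinear parabolic equations, {\em J. Math. Kyoto Univ.} 18 (1978), 221--227.

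\bibitem{Sch} J. A. Scheinkman, On optimal steady states of $n$-sector growth models when utility is discounted, {\em J. Econom. Theory} 12 (1976), 11--30.

\end{thebibliography}

\end{document}
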